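# Repeated Values Are Least Favorable up to Constants: The Worst-Case $L^p$ Risk of Kernel Density Estimators under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Results on kernel density estimation under strong mixing are usually proved for one kernel and one loss at a time, with restrictions on joint densities. This paper proves a comparison theorem free of these limitations. Let a stationary sequence have strong mixing coefficients with $\sum\alpha(\ell)/\ell<\infty$. Then a single absolutely regular sequence, which has the same marginal law and consists of runs of repeated independent values, dominates its centered sums in $L^p$. The domination holds for all functions, all sample sizes and all $1\le p<\infty$, with a constant depending only on $p$. The series condition cannot be weakened. For polynomial or exponential mixing bounds, the theorem determines up to constants the worst-case $L^p$ risk of any kernel estimator with a nonrandom smoothing parameter at any density. Compared with symmetric kernels, the Modified Gamma, Weibull and Nakagami-$m$ kernels tolerate more dependence in $L^1$ when the density has a power tail, and less in $L^2$ when it is positive at the origin.

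**Keywords:** Absolute regularity; asymmetric kernel; density estimation; Generalized Gamma kernels; Rosenthal inequality; strong mixing.
**JEL Classification Codes:** C13; C14; C22.
**MSC Codes:** 62G07; 60E15; 60G10.

## 1 Introduction

This paper studies kernel density estimation from a stationary time series. Interest rates, trading volumes and durations are nonnegative and serially dependent. Their distributions often combine a concentration near zero with a long right tail, and asymmetric kernels (Chen, 2000) suit such shapes.

Hirukawa and Sakudo (2013) introduce the Generalized Gamma ("GG") kernels in order to derive the properties of such estimators from common conditions. They show that the pointwise approximations for random samples survive if $\alpha(\ell)=O(\ell^{-q})$ with $q>2$ and the joint densities of pairs are uniformly bounded. This relaxes the exponential rate of Bouezmarni and Rombouts (2010). The same two assumptions remain in use for symmetric kernels (e.g. Lovas and Tukora, 2026, Remark 4.3). They are sufficient conditions, however, and do not say how much dependence can cost a given kernel at a given density.

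Much more is known under the stronger condition of absolute regularity. Using the covariance inequality of Delyon (1990) and the coupling of Berbee (1979), Viennet (1997) bounds the moments of sums through weights that depend on the process and not on the function summed. Such bounds can be integrated over design points without loss. Dedecker and Merlevède (2017) extend them to a related coefficient for functions of bounded variation. Deb and Mukherjee (2024) treat empirical processes under slow absolute regularity.

Berbee's coupling is unavailable under strong mixing. The inequalities in Rio (2017) are sharp for one function at a time, but the worst process then changes with the function. For a kernel of width $h$ and $q>1$, for instance, the quantile bound on the variance is of order $n^{-1}h^{-1-1/q}$ instead of $(nh)^{-1}$. Hilbert space inequalities (Dehling, 1983; Merlevède, Peligrad and Utev, 1997) avoid this loss for the integrated squared error. To our knowledge, no counterpart with matching lower bounds has been available for general kernels and $p\ne2$.

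Our main result is that every strongly mixing sequence with $\sum\alpha(\ell)/\ell<\infty$ is dominated, up to a constant depending only on $p$, by one sequence whose only form of dependence is repetition. It has three consequences.

First, an inequality of Viennet's form holds with strong mixing coefficients in place of those of absolute regularity. Second, for polynomial or exponential mixing bounds, the worst-case $L^p$ risk of any kernel at any density is equivalent to an expression in which no time series appears. Third, this expression yields the mixing exponents that asymmetric kernels require at densities with a power tail or a pole.

We also show that the domination fails for every mixing bound whose series diverges.

Section 2 defines the dominating processes and states the general results. Section 3 applies them to asymmetric kernels, and Section 4 concludes. The Appendix contains the proofs.

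Throughout, $\{X_i\}_{i\in\mathbb Z}$ is strictly stationary with marginal law $P$ on a standard Borel space, and $S_n(g)=\sum_{i=1}^n g(X_i)$. The coefficient $\alpha(\ell)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge\ell)$. The coefficient $\beta(\ell)\ge\alpha(\ell)$ is the total variation distance between the joint law of these two half-sequences and the product of their laws. Absolute regularity means $\beta(\ell)\to0$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

## 2 A Least Favorable Family of Processes

### 2.1 Definition

Call $\tau$ a *run length* if it is a positive integer-valued random variable defined jointly with a variable $X$ of law $P$.

**Definition 1.** *For each $s\in\mathbb Z$ and $m\ge1$, draw an independent Poisson number, with mean $\Pr(\tau=m)/(8m)$, of runs covering the times $s,\dots,s+m-1$. Give each run of length $m$ an independent value from the equal mixture of $P$ and the law of $X$ given $\tau=m$. If exactly one run covers $i$, let $X_i^*$ be its value. Otherwise let $X_i^*$ be an independent draw from $P$. The sequence $\{X_i^*\}$ is the run process of $\tau$, and its sums are denoted by $S_n^*(g)$.*

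The number of runs covering a given time is Poisson with mean $1/8$. If there is exactly one, its length has the law of $\tau$ and its value has law $P$. Hence $\{X_i^*\}$ is stationary with marginal law $P$.

Unless some run covers both $0$ and $\ell$, deleting all runs with $s\le0$ leaves $\{X_i^*\}_{i\ge\ell}$ unchanged. After the deletion, this half-sequence is independent of the original past. The exceptional event has probability at most $\Pr(\tau>\ell)/8$, and so the run process satisfies
$$\beta^*(\ell)\le\Pr(\tau>\ell)/4.\tag{1}$$
Processes that hold their state for random periods are a familiar source of counterexamples for a single function (Doukhan, Massart and Rio, 1994; Bradley, 1997).

To measure the size of sums, let $\psi_p(s)=(1+s^2)^{p/2}-1$ and $\tau_n=\tau\wedge n$, and define
$$N_{n,p}(g;\tau)=\inf\left\{t>0:\ nE\left[\frac{\psi_p\{\tau_n g(X)/t\}}{\tau_n}\right]\le1\right\}.\tag{2}$$
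For $p\ge2$ we have $\psi_p(s)\asymp s^2+|s|^p$, and thus
$$N_{n,p}^p(g;\tau)\asymp\{nE(\tau_ng^2)\}^{p/2}+nE(\tau_n^{p-1}|g|^p).\tag{3}$$
Because $\psi_1(s)\le\min(s^2,|s|)$, for any event $G$,
$$N_{n,1}(g;\tau)\lesssim\{nE(\tau g^2\mathbf 1_G)\}^{1/2}+nE(|g|\mathbf 1_{G^c}).\tag{4}$$

### 2.2 Comparison of Strongly Mixing Sequences with Run Processes

#### 2.2.1 Local Property

At a fixed design point, the stochastic error of a kernel estimator is a centered sum. The first theorem concerns all such sums at once.

**Assumption 1.** $\sum_{\ell\ge1}\alpha(\ell)/\ell<\infty$.

**Theorem 1.** *Under Assumption 1, there is a run length $\tau\in\{1,2,4,\dots\}$ with $\Pr(\tau=2^j)\le\alpha(2^j)$ for $j\ge1$ that has the following property. For all $n\ge1$, $1\le p<\infty$ and $g\in L^p(P)$ with $Eg(X)=0$,*
$$\|S_n(g)\|_p\le C_pN_{n,p}(g;\tau)\le C_p'\|S_n^*(g)\|_p,$$
*where the constants depend only on $p$. The run process is absolutely regular, with $\beta^*(\ell)\le\sum_{r\ge0}\alpha(2^r\ell)$.*

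The run length does not depend on $g$, $n$ or $p$. One process therefore serves for every kernel, smoothing parameter and design point.

Suppose from now on that $P$ has a density $f$ on $\mathbb R^d$. For a nonrandom measurable kernel $K$, possibly signed, write
$$\hat f(x)=\frac1n\sum_{i=1}^nK(X_i;x),\qquad g_x(u)=K(u;x)-EK(X;x).$$

**Corollary 1.** *Let $p\ge2$ and $\sum\ell^{p-2}\alpha(\ell)<\infty$. Then $E\tau^{p-1}<\infty$, and every centered $g\in L^p(P)$ satisfies*
$$E\max_{k\le n}|S_k(g)|^p\le C_p\left[\{nE(\tau g^2)\}^{p/2}+nE(\tau^{p-1}|g|^p)\right].$$
*If in addition $f$ is bounded, $|K|\le1/h$, and $\int|K|\,du$ and $\int|K|\,dx$ are bounded by a fixed constant, then $E\int|\hat f-E\hat f|^pdx=O\{(nh)^{-p/2}\}$ for $nh\ge1$.*

Viennet (1997) obtains conclusions of this kind under $\sum\ell^{p-2}\beta(\ell)<\infty$.

#### 2.2.2 Global Property

**Assumption 2.** The sequence $a(\ell)\ge0$ is nonincreasing, and $\sum_{r\ge0}a(2^r\ell)\le Aa(\ell)$ for some $A\ge1$ and all $\ell\ge1$.

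This covers $a(\ell)=\ell^{-q}$ for every $q>0$, as well as exponential bounds. Let $\mathcal P(f,a)$ be the class of stationary sequences with marginal density $f$ and $\alpha(\ell)\le a(\ell)$ for all $\ell\ge1$. Let $\mathcal T(f,a)$ be the class of run lengths with $\Pr(\tau>\ell)\le a(\ell)$ for all $\ell\ge1$.

**Theorem 2.** *Let Assumption 2 hold, let $1\le p<\infty$, and let $K(\cdot;x)\in L^p(P)$ for each $x$. Then, for every $n$ and every $\sigma$-finite measure $\mu$,*
$$\sup_{\mathcal P(f,a)}E\int|\hat f-E\hat f|^pd\mu\ \asymp\ n^{-p}\sup_{\tau\in\mathcal T(f,a)}\int N_{n,p}^p(g_x;\tau)\,\mu(dx).$$
*The constants depend only on $p$ and $A$. The same holds if the first supremum is restricted to run processes with $\beta^*\le a$.*

The bias does not depend on the serial dependence, and
$$E|\hat f-f|^p\asymp|E\hat f-f|^p+E|\hat f-E\hat f|^p.$$
Theorem 2 therefore gives the order of the whole worst-case risk. That order is the same under strong mixing as under absolute regularity. For $p=2$ the upper bound is essentially the Hilbert space inequality cited in Section 1.

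#### 2.2.3 A Note on Slow Mixing

Assumption 1 marks the exact limit of the comparison.

**Theorem 3.** *Let $a$ be nonincreasing with $\sum a(\ell)/\ell=\infty$, and let $f$ be any density on $\mathbb R$. Then $\mathcal P(f,a)$ contains a sequence with the following property. For every stationary absolutely regular sequence with marginal density $f$ and sums $S_n^*$, there is no constant $C$ such that $E|S_n(g)|\le CE|S_n^*(g)|$ for all $n$ and all bounded centered $g$.*

## 3 Applications to Asymmetric Kernels

### 3.1 Common Conditions

Let the data and the design points lie in $[0,\infty)$. Fix $\kappa\in[0,1)$. For a smoothing parameter $b\in(0,1]$, put
$$h=b^{1-\kappa},\qquad\sigma_b(x)=h(x+b)^\kappa.$$
We consider nonnegative kernels that satisfy the following conditions for some constant $C_1$.

**Condition 1.** $K(u;x,b)\le C_1\sigma_b(x)^{-1}\exp[-|u-x|/\{C_1\sigma_b(x)\}]$.

**Condition 2.** $K(u;x,b)\ge\{C_1\sigma_b(x)\}^{-1}$ *whenever $x\ge C_1b$ and $|u-x|\le\sigma_b(x)/C_1$.*

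The Gaussian and Epanechnikov kernels qualify with $\kappa=0$. The Gamma and Modified Gamma kernels of Chen (2000), and the Weibull and Nakagami-$m$ kernels of Hirukawa and Sakudo (2013), qualify with $\kappa=1/2$ and $h=b^{1/2}$ (see Section A.5).

For $a(\ell)=\ell^{-q}$ with $q>0$, define
$$\mathcal V_p=\sup_{\mathcal P(f,a)}E\int_0^\infty|\hat f(x)-E\hat f(x)|^pdx.$$
The benchmark is the usual order $(nh)^{-p/2}$. For the $L^p$ theory of the Gamma kernel under independence, see Ouimet (2026).

### 3.2 Densities with a Long Tail

**Theorem 4.** *Let Conditions 1-2 hold, and let $f(x)\asymp x^{-1-\nu}$ on $[1,\infty)$ for some $\nu>0$. Put $\zeta=1/q+(1-\kappa)/\nu$. Then, as $nh\to\infty$,*
$$\mathcal V_1\asymp\begin{cases}(nh)^{-1/2}&\text{if }\zeta<1,\\(nh)^{-1/(1+\zeta)}&\text{if }\zeta>1.\end{cases}$$

Nothing is assumed about $f$ on $[0,1]$. Dependence and the tail enter through a single index, and the kernels with $\kappa=1/2$ halve the share of the tail. For $\nu=2$, the critical mixing exponent is $q=2$ for symmetric kernels and $q=4/3$ for these asymmetric kernels.

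### 3.3 Densities That Are Positive or Unbounded at $x=0$

**Theorem 5.** *Let Conditions 1-2 hold and let $2\le p<\infty$. Suppose that $f(x)\asymp x^{-\theta}$ on $(0,1]$ for some $\theta\in[0,1)$, and that $f$ is bounded on $[1,\infty)$. Put $\lambda=\kappa+(1-\theta)/q$. Then $\mathcal V_p=O\{(nh)^{-p/2}\}$ along every sequence with $b\to0$ and $nh\to\infty$ if and only if*
$$p(\theta+\lambda)<2\quad\text{and}\quad\theta+(p-1)\lambda<1.$$

At the boundary the ranking is reversed. For the integrated variance ($p=2$), symmetric kernels need only $q>1$. Kernels with $\kappa=1/2$ need $q>2$ when $\theta=0$. They need $q>3$ for the Gamma density with shape $0.75$ that Hirukawa and Sakudo (2013) use to illustrate a pole.

## 4 Conclusion

Under $\sum\alpha(\ell)/\ell<\infty$, all finite moments of all centered sums of a stationary sequence are dominated, up to constants, by those of one run process. Under Assumption 2, this identifies the order of the worst-case risk of every kernel estimator with a nonrandom smoothing parameter.

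Some questions are not settled here. Run processes have ties, so our lower bounds do not apply to the smaller class with bounded joint densities. When Assumption 1 holds but the mixing rate violates Assumption 2, our bound on $\beta^*$ may be of larger order than $\alpha$. The uniform loss, sharp constants and the case $\zeta=1$ of Theorem 4 are not treated.

## A Appendix

We rely on the following known results.

**Grothendieck's theorem ("GT"; Pisier, 2012).** If a real bilinear form on $\mathbb R^I\times\mathbb R^J$, with $I$ and $J$ finite, satisfies $|B(F,G)|\le M\|F\|_\infty\|G\|_\infty$, then there are probability vectors $(u_i)$ and $(v_j)$ such that
$$|B(F,G)|\le2M\Big(\sum u_iF_i^2\Big)^{1/2}\Big(\sum v_jG_j^2\Big)^{1/2}\quad\text{for all }F,G.$$

**Poisson formulae (Last and Penrose, 2017, Chapters 4 and 18).** Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\Lambda$. Mecke's formula states that $E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int EH(z,\Pi)\Lambda(dz)$ for $H\ge0$. For square-integrable functions $F$ and $G$ of $\Pi$,
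$$Cov(F,G)=\sum_{k\ge1}\frac1{k!}\langle T_kF,T_kG\rangle_{L^2(\Lambda^k)},\tag{A1}$$
where $T_kF=E(D_{z_1}\cdots D_{z_k}F)$ and $D_zF=F(\Pi+\delta_z)-F(\Pi)$.

**Hardy-Littlewood inequality ("HL").** For $U,V\ge0$ with decreasing rearrangements $Q_U$ and $Q_V$ on $(0,1)$, $E(UV)\le\int_0^1Q_UQ_V$.

### A.1 Proof of Theorem 1

Constants in this section depend only on $p$. The function $\psi=\psi_p$ is even and convex, and
$$c^{p\wedge2}\psi(s)\le\psi(cs)\le c^{p\vee2}\psi(s)\quad\text{for }c\ge1.$$
We construct $\tau$, prove the upper bound for $p<2$ and for $p\ge2$, and then prove the lower bound for run processes.

#### A.1.1 Construction of the Run Length

The first lemma has the form of Delyon's (1990) inequality. It is a dual version of the Hilbert space inequality of Merlevède, Peligrad and Utev (1997).

**Lemma A1.** *Let $\sigma$-fields $\mathcal A$ and $\mathcal B$ have strong mixing coefficient $\alpha$. There is a random variable $\Delta$ with $0\le\Delta\le2$ and $E\Delta\le24\alpha$ such that*
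$$|Cov(F,G)|\le E\{\Delta(F^2+G^2)\}\quad\text{for all real }F\in L^2(\mathcal A),\ G\in L^2(\mathcal B).$$

*Proof.* Suppose first that both fields are finite, and discard null atoms. Since $|Cov(F,G)|\le4\alpha\|F\|_\infty\|G\|_\infty$, GT gives an $\mathcal A$-measurable $D\ge0$ and a $\mathcal B$-measurable $D'\ge0$, each of mean $8\alpha$, such that $|Cov(F,G)|\le\frac12E(DF^2+D'G^2)$.

Put $U=\{D>1\}$, $V=\{D'>1\}$, $H=U\cup V$, $F'=F\mathbf 1_{U^c}$ and $G'=G\mathbf 1_{V^c}$. Then
$$Cov(F,G)=Cov(F',G')+E(FG\mathbf 1_H)-E(F\mathbf 1_U)EG-EF'\,E(G\mathbf 1_V).$$
The third term is at most $\frac12\{E(F^2\mathbf 1_U)+\Pr(H)EG^2\}$ in absolute value, and the fourth is bounded symmetrically. As $\Pr(H)\le16\alpha$, we may take
$$\Delta=\tfrac12\{D\wedge1+D'\wedge1+\mathbf 1_H+\Pr(H)\}.$$

In general, $\{0\le\Delta\le2,\ E\Delta\le24\alpha\}$ is weak\* compact in $L^\infty$. Each pair of simple functions imposes a closed constraint on $\Delta$, and any finitely many constraints can be met by the first part. Hence one $\Delta$ meets them all. The inequality extends to $L^2$ by density. ∎

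For complex $F$ and $G$, the lemma bounds $|E(FG)-EF\,EG|$ by $2E\{\Delta(|F|^2+|G|^2)\}$.

Work on the canonical sequence space. For $j\ge0$, apply Lemma A1 to $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge2^j)$. Shifting the result gives a variable $\Delta_{j,s}$ that serves for the times $\le s$ and $\ge s+2^j$. Define
$$d_j(x)=\frac1{216\cdot2^j}\sum_{|s|\le4\cdot2^j}E(\Delta_{j,s}\mid X_0=x).$$
Then $0\le d_j\le1$ and $Ed_j(X)\le\alpha(2^j)$. By stationarity, for any function $\phi\ge0$,
$$\sum_{|i-s|\le4\cdot2^j}E\{\Delta_{j,s}\phi(X_i)\}=216\cdot2^jE(d_j\phi),\tag{A2}$$
whether the sum runs over $i$ with $s$ fixed or over $s$ with $i$ fixed.

Assumption 1 gives $\sum_jd_j(X)<\infty$ almost surely. Define $\tau\in\{1,2,4,\dots\}$ by
$$\Pr(\tau\ge2^j\mid X)=\min\Big\{1,\sum_{i\ge j}d_i(X)\Big\},\qquad j\ge1.\tag{A3}$$
Then $\Pr(\tau=2^j)\le\alpha(2^j)$ for $j\ge1$, and (1) gives the stated bound on $\beta^*$. Moreover,
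$$d_j(X)\le\Pr(\tau\ge2^j\mid X)\quad\text{for all }j\ge0.\tag{A4}$$

Below, $Y_i=g(X_i)\mathbf 1\{1\le i\le n\}$ and $S_I=\sum_{i\in I}Y_i$. Let $2^J$ be the least power of two not below $n$. A *block of level $j$* is a dyadic subinterval of $\{1,\dots,2^J\}$ of length $2^j$.

#### A.1.2 The Upper Bound for $1\le p<2$

The next lemma uses dyadic splitting, as in Ibragimov's (1975) treatment of $\rho$-mixing.

**Lemma A2.** *Let $g\in L^p(P)$, not necessarily centered, and let $S_n'(g)$ be its sum over an independent sample from $P$. Then*
$$E\psi\{S_n(g)\}\le E\psi\{S_n'(g)\}+Cn\sum_{2^j\le n}2^{-j}E\{d_j\psi(2^jg)\}.$$

*Proof.* We have $\psi(s)=c_p\int_0^\infty(1-e^{-vs^2})e^{-v}v^{-1-p/2}dv$, and $e^{-vs^2}$ is a Gaussian characteristic function. Hence $\psi(s)=\int(1-\cos zs)\,m(dz)$ for a positive measure $m$.

Put $e(I)=\exp(\mathrm izS_I)$. Characteristic functions have modulus at most one, so repeated halving gives
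$$\big|Ee^{\mathrm izS_n}-Ee^{\mathrm izS_n'}\big|\le\sum_I|Cov\{e(I^-),e(I^+)\}|.\tag{A5}$$
Here $I$ runs over the blocks of positive level, and $I^-$ and $I^+$ are its halves.

Fix $I$, with $I^-=(c-2^k,c]$ and $I^+=(c,c+2^k]$. For $0\le r\le k$, let $U_r=(c-2^r,c]$ and $V_r=(c,c+2^r]$, and put
$$F_r=e(I^-)-e(I^-\setminus U_r),\qquad G_r=e(I^+)-e(I^+\setminus V_r).$$
The covariance in (A5) equals
$$Cov(F_k,G_k)=Cov(F_0,G_0)+\sum_{r<k}\{Cov(F_{r+1}-F_r,G_{r+1})+Cov(F_r,G_{r+1}-G_r)\}.$$

The variable $F_{r+1}-F_r$ depends only on times $\le c-2^r$, and $G_{r+1}-G_r$ only on times $>c+2^r$. Thus Lemma A1 applies to the two terms of index $r$ with $\Delta_{r,c-2^r}$ and $\Delta_{r,c}$, respectively. It applies with $\Delta_{0,c}$ to the first term, which we assign the index $0$.

In a term of index $r$, each argument has modulus $|e(H)-1|$ for an interval $H\subset U_{r+1}$ or $H\subset V_{r+1}$. By convexity,
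$$\int|e(H)-1|^2dm=2\psi(S_H)\lesssim2^{-r}\sum_{i\in H}\psi(2^rY_i).$$
By (A2), the $m$-integral of the modulus of such a term is $\lesssim E\{d_r\psi(2^rg)\}$. The index $r$ occurs only if $2^r<n$, and at most $3\sum_{k\ge r}2^{J-k-1}\le6n2^{-r}$ times. Integrating (A5) proves the lemma. ∎

Now let $g\ne0$ be centered and scaled so that $N_{n,p}(g;\tau)=1$. The quantity $\chi(L)=\psi\{Lg(X)\}/L$ increases with $L$, and $nE\chi(\tau_n)\le1$. If $\varphi$ is the characteristic function of $g(X)$, symmetrization gives
$$E\psi(S_n')\le\int(1-|\varphi|^{2n})\,dm\le2nE\psi(g)\le2.$$

If $p>1$, then $\chi(2L)\ge2^{p-1}\chi(L)$, and (A4) yields
$$\sum_{2^j\le n}E\{d_j\chi(2^j)\}\le E\sum_{2^j\le\tau_n}\chi(2^j)\lesssim E\chi(\tau_n)\le1/n.$$
Lemma A2 gives $E\psi(S_n)\lesssim1$, and hence $\|S_n\|_p\lesssim1$.

If $p=1$, then $\chi(L)\asymp\min(Lg^2,|g|)$. The preceding argument still bounds the terms with $j=0$ or $2^j|g|\le1$. The remaining terms add up to at most $|g|D$, where $D(x)$ is the sum of $d_j(x)$ over $j\ge1$ with $1/|g(x)|<2^j\le n$.

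By (A3), $\Pr(\tau_n|g|>1\mid X)\ge D\wedge1$, so that $nE\{|g|(D\wedge1)\}\lesssim1$. The last term in Lemma A2 is therefore bounded for the function $g\mathbf 1\{D\le1\}$. Replacing $g$ by this function changes $S_n$ and $S_n'$ by at most $nE(|g|\mathbf 1\{D>1\})\lesssim1$ in $L^1$. Since $|s|-1\le\psi(s)\le|s|$, we obtain $E|S_n(g)|\lesssim1$.

#### A.1.3 The Upper Bound for $p\ge2$

Let $g$ be centered, and put $V=E(\tau_ng^2)$ and $W=E(\tau_n^{p-1}|g|^p)$. By (A4),
$$\sum_{2^j\le n}2^jE(d_jg^2)\le2V,\qquad\sum_{2^j\le n}2^{j(p-1)}E(d_j|g|^p)\le2W.\tag{A6}$$
For an interval $I$, let $R_I$ be the maximum of $|S_H|$ over its subintervals $H$. It is monotone in $I$ and subadditive over partitions of $I$ into intervals.

The next lemma settles the case $p=2$. Its pathwise step is Garsia's device, as used in Rio (2017, Chapter 3).

**Lemma A3.** $ER_I^2\lesssim|I|V$.

*Proof.* We may take $I=\{1,\dots,m\}$ with $m\le n$. Let $M_k=\max(0,S_1,\dots,S_k)$ and $\xi_i=M_i-M_{i-1}\in[0,|Y_i|]$. Since $S_i=M_i$ whenever $\xi_i>0$,
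$$\sum_{i<k}\xi_iY_k=M_mS_m-\sum_i\xi_iM_i\le M_mS_m-\tfrac12M_m^2\le S_m^2-\tfrac14M_m^2.$$
Therefore
$$M_m^2\le4\sum_iY_i^2+4\sum_{i<k}(2Y_i-\xi_i)Y_k.$$
The squares and the terms with $k=i+1$ have expectation $\lesssim Eg^2\le V$.

If $2^{j+1}\le k-i<2^{j+2}$, apply Lemma A1 with $\Delta_{j,s}$ and average over $i\le s<i+2^j$. By $EY_k=0$ and (A2), the expectation of the term is $\lesssim E(d_jg^2)$. Then (A6) gives $EM_m^2\lesssim mV$. The same bound for $-g$ completes the proof. ∎

For $p>2$, a deterministic inequality reduces the $p$-th power of a sum to products over separated blocks. Call two distinct blocks of the same level *partners* if they are not adjacent but their parents are adjacent. A block has at most three partners. This is the Whitney decomposition used for bilinear reductions in harmonic analysis (Tao, Vargas and Vega, 1998).

For a block $B$, let $R_B^{(s)}$ be the largest $R_H$ among its sub-blocks $H$ lying $s$ levels below it. This refinement prevents a logarithmic loss.

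**Lemma A4.** *For a block $I$ of level $L$,*
$$R_I^p\lesssim\sum_{i\in I}|Y_i|^p+\sum_{j<L}\ \sum_{s=0}^{j\wedge(L-j)}(s+1)^p\sum_{(B,B')}\big(R_B^{(s)}R_{B'}\big)^{p/2},$$
*where the last sum runs over the ordered pairs of partners of level $j$ in $I$.*

*Proof.* Write $R=R_I$. We may assume $R>10\max_{i\in I}|Y_i|$. Let $k\ge1$ be the lowest level at which some block $B_k\subset I$ has $R_{B_k}\ge R/10$. Every block $H\subset I$ of level $k$ then has $R_H<R/5$.

Let $B_j$ be the ancestor of $B_k$ at level $j$. The block $I$ is partitioned into $B_k$, its at most two neighbors in $I$, and the partners in $I$ of $B_k,\dots,B_{L-1}$. By subadditivity, the values $R_{B'}$ of these partners add up to at least $2R/5$.

Put $s_j=(j-k)\wedge(L-j)$, so that $\sum_j(s_j+1)^{-2}<4$. Some $B_j$ must then have a partner $B'$ with
$$R_{B'}\ge\frac R{30(s_j+1)^2}.$$
Also $R_{B_j}^{(s_j)}\ge R_{B_k}\ge R/10$. Thus $R^2\le300(s_j+1)^2R_{B_j}^{(s_j)}R_{B'}$, and the lemma follows. ∎

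Let $Q$ be the maximum of $ER_I^p/|I|$ over all blocks, which is finite. Take expectations in Lemma A4 for a maximizing block, of level $L$. For one of the products, write $F=(R_B^{(s)})^{p/2}$ and $G=R_{B'}^{p/2}$. We use $E(FG)=Cov(F,G)+EF\,EG$.

**The covariances.** By Hölder's inequality,
$$2^{s(p-1)}F^2+G^2\le2^{j(p-1)}\sum_{i\in B\cup B'}|Y_i|^p.$$
Partners are separated by at least $2^j$ times, and both lie within distance $3\cdot2^j$ of the last time in the earlier one. Applying Lemma A1 to $2^{s(p-1)/2}F$ and $G$, and then (A2), we obtain
$$|Cov(F,G)|\lesssim2^{-s(p-1)/2}\,2^{jp}E(d_j|g|^p).$$
There are at most $3\cdot2^{L-j}$ pairs at level $j$, and $\sum_s(s+1)^p2^{-s(p-1)/2}<\infty$. By (A6), the covariances contribute $\lesssim2^LW$. So does the first sum in Lemma A4.

**The products of means.** Put $\vartheta=1/(p-1)$ and $\eta=\vartheta(p/2-1)>0$. Hölder's inequality gives $\|R_B\|_{p/2}\le\|R_B\|_1^\vartheta\|R_B\|_p^{1-\vartheta}$. By $R_B^{(s)}\le R_B$ and Lemma A3,
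$$EF\,EG\lesssim(2^jV)^{p\vartheta/2}(2^jQ)^{1-\vartheta}=2^{j(1+\eta)}V^{p\vartheta/2}Q^{1-\vartheta}.$$
Furthermore, $\sum_{j<L}(L-j+1)^{p+1}2^{j\eta}\lesssim2^{L\eta}\lesssim n^\eta$.

Adding the contributions and dividing by $2^L$, we reach
$$Q\lesssim W+\big(n^{p/2-1}V^{p/2}\big)^\vartheta Q^{1-\vartheta}.$$
Young's inequality gives $Q\lesssim W+n^{p/2-1}V^{p/2}$. Hence
$$E\max_{k\le n}|S_k(g)|^p\le2^JQ\lesssim nW+(nV)^{p/2}.\tag{A7}$$
By (3), this is the required upper bound. For $p=2$, the same maximal bound is Lemma A3.

#### A.1.4 The Lower Bound for Run Processes

The following lemma completes the proof of Theorem 1.

**Lemma A5.** *For every run length $\tau$, every $1\le p<\infty$ and every centered $g\in L^p(P)$, we have $N_{n,p}(g;\tau)\lesssim\|S_n^*(g)\|_p$.*

*Proof.* Let $g\ne0$. For a run $k$ with length $m_k$ and value $Z_k$, put $L_k=m_k\wedge n$. Let $l_k\le L_k$ be the number of times in $\{1,\dots,n\}$ that it alone covers.

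Redraw the values of the runs independently as $Z_k'$, keeping everything else, and put $\xi_k=g(Z_k)-g(Z_k')$. The two versions of $S_n^*$ differ by $\sum l_k\xi_k$. Given the positions and lengths of the runs, the $\xi_k$ are independent and symmetric. Khintchine's inequality therefore gives
$$\|S_n^*(g)\|_p\gtrsim\Big\|\Big(\sum_kl_k^2\xi_k^2\Big)^{1/2}\Big\|_p.\tag{A8}$$

From now on, sum only over the runs that meet $\{1,\dots,n\}$ in at least $L_k/2$ times. For length $m$ there are at least $m\vee n$ such starting points. The expected number of these runs is thus at least $n\Pr(\tau=m)/\{8(m\wedge n)\}$.

With probability $1/4$, $Z_k$ comes from the law of $X$ given $\tau=m$ and $Z_k'$ comes from $P$. Jensen's inequality in $Z_k'$ then shows that
$$H(t):=E\sum_k\psi(L_k\xi_k/t)\ge\frac n{32}E\left[\frac{\psi(\tau_ng/t)}{\tau_n}\right].$$
The function $H$ is finite and continuous, and it decreases from $\infty$ to $0$. Choose $t$ with $H(t)=1/4$. By convexity, $N_{n,p}(g;\tau)\le8t$.

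Put $\eta_k=\psi(l_k\xi_k/t)$ and $U=t^{-1}(\sum l_k^2\xi_k^2)^{1/2}$. By Mecke's formula, the runs other than a given run $k$ form an independent copy of the Poisson process. They cover any fixed time with probability at most $1/8$. By Markov's inequality, each of the events
$$\{l_k\ge L_k/4\}\quad\text{and}\quad\Big\{\sum_{i\ne k}\psi(L_i\xi_i/t)\le1\Big\}$$
has probability at least $3/4$. Hence
$$E\sum_k\eta_k\mathbf 1\Big\{\sum_{i\ne k}\eta_i\le1\Big\}\ge\tfrac12\,4^{-(p\vee2)}H(t)\gtrsim1.$$

If $\sum_{i\ne k}\eta_i\le1$ for some $k$, then $\sum_{i\ne k}\eta_i\lesssim\min(1,U^2)\le U$, while $\eta_k\le\psi(U)\lesssim U+U^p$. The sum under the last expectation is therefore always $\lesssim U+U^p$. It follows that $\|U\|_p\gtrsim1$, and (A8) gives $\|S_n^*(g)\|_p\gtrsim t$. ∎

### A.2 Proof of Corollary 1

We have
$$E\tau^{p-1}\le1+\sum_{j\ge1}2^{j(p-1)}\alpha(2^j)\lesssim1+\sum_\ell\ell^{p-2}\alpha(\ell),$$
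and the maximal inequality is (A7).

Since $\tau\ge1$ and $E\tau^{p-1}<\infty$, centering costs only a constant:
$$E(\tau^{r-1}|g_x|^r)\lesssim E\{\tau^{r-1}|K(X;x)|^r\},\qquad r\in\{2,p\}.\tag{A9}$$
Put $\omega(u)=f(u)E(\tau\mid X=u)$. Hölder's inequality and the bounds on $K$ give
$$\int\{E(\tau K^2)\}^{p/2}dx\lesssim h^{-p/2}\int\omega^{p/2}du\lesssim h^{-p/2}E\tau^{p/2},$$
$$\int E(\tau^{p-1}|K|^p)\,dx\lesssim h^{1-p}E\tau^{p-1}.$$
As $p/2\le p-1$, the integrated error is $O\{(nh)^{-p/2}+(nh)^{1-p}\}=O\{(nh)^{-p/2}\}$. ∎

### A.3 Proof of Theorem 2

A sequence in $\mathcal P(f,a)$ satisfies Assumption 1, and its run length has $\Pr(\tau>\ell)\le Aa(\ell)$. Let $\tau'$ equal $\tau$ with probability $1/A$ and $1$ otherwise, the choice being independent of $(X,\tau)$. Then $\tau'\in\mathcal T(f,a)$.

The expectation in (2) for $\tau'$ is at least $1/A$ times that for $\tau$. By convexity, $N_{n,p}(g;\tau)\le AN_{n,p}(g;\tau')$. Applying Theorem 1 to $g_x$ and integrating gives the upper bound.

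Conversely, by (1) the run process of any $\tau\in\mathcal T(f,a)$ has $\beta^*\le a$, and so it belongs to $\mathcal P(f,a)$. Lemma A5 gives the lower bound. ∎

### A.4 Proof of Theorem 3

By the quantile transformation we may take $f$ uniform on $[0,1]$. Put $\varepsilon_j=c\min\{1,a(2^j)\}$, where $c\le1/3$ is an absolute constant chosen below. Then $\sum_j\varepsilon_j=\infty$.

**Construction.** A *grid* is a nested sequence of partitions of $\mathbb Z$ into intervals, again called blocks, of lengths $1,2,4,\dots$. Choose it uniformly at random. Its law is shift invariant, and almost surely the blocks containing $0$ exhaust $\mathbb Z$. Fix such a grid.

For each block $B$, define the law $Q_B$ of a random nonempty subset recursively. At level $0$ the subset is $B$ itself. At level $j\ge1$, both halves are occupied with probability $\varepsilon_j$, and each half alone with probability $(1-\varepsilon_j)/2$. Occupied halves are filled independently.

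Put $w_j=\prod_{i=1}^j2/(1+\varepsilon_i)$ and $\pi_j=2\varepsilon_j/(1+\varepsilon_j)$. Define a measure $\Lambda$ on the nonempty sets $C\subset\mathbb Z$ by the following prescription for each block $B$ of level $j$.

* The event $\{C\cap B\ne\emptyset\}$ has measure $w_j$.
* Given this event, the traces of $C$ on $B$, on its sibling and on the siblings of its ancestors are independent.
* The trace on $B$ has law $Q_B$. A sibling of level $i-1$ is occupied with probability $\pi_i$, and its trace then has its own $Q$-law.

The prescriptions for a block and for one of its halves agree, because $w_j(1+\varepsilon_j)/2=w_{j-1}$. Hence they define a $\sigma$-finite measure.

Take a Poisson process of triples $(\text{grid},C,y)$, whose intensity is given by the law of the grid, then $\Lambda$, then the uniform law for $y$. Let $X_i=y$ if exactly one triple has $i\in C$. Otherwise let $X_i$ be an independent uniform variable. This sequence is stationary with uniform marginal law.

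**Mixing.** Fix $\ell$ and a grid. Let $J$ be the lowest level at which $0$ and $\ell$ share a block, so that $2^J>\ell$. For $j\ge J$, let $B_j$ be their common block of level $j$.

Let $\phi$ be a function of $C\cap(-\infty,0]$ and $\chi$ a function of $C\cap[\ell,\infty)$, both vanishing at the empty set. We claim that
$$\Big|\int\phi\chi\,d\Lambda\Big|\le C_0\varepsilon_J\|\phi\|_{L^2(\Lambda)}\|\chi\|_{L^2(\Lambda)}\tag{A10}$$
for an absolute constant $C_0$.

Let $u$ be the least $j\ge J$ for which $C\cap B_j$ meets $(-\infty,0]$, and define $v$ likewise with $[\ell,\infty)$. Finite values of $u$ and $v$ can be equal only at $J$. By symmetry, it suffices to consider a nonempty event $\mathcal E=\{u=i,v=j\}$ with $i<j$ or $i=j=J$. On $\mathcal E$ both halves of $B_j$ are occupied, and its right half $H$ lies in $(0,\infty)$.

The function $\phi^2\mathbf 1\{u=i\}$ depends only on $C\setminus H$ and vanishes unless the left half is occupied. Therefore
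$$\int_{\mathcal E}\phi^2d\Lambda\le2\varepsilon_j\int_{u=i}\phi^2d\Lambda.$$
For $i=j=J$, the symmetric bound holds for $\chi$.

For $i<j$, on $\{v=j\}$ the value of $\chi$ is determined by $C\setminus B_{j-1}$. Condition on this trace, with $H$ occupied. Then $B_i$ is occupied with probability at most $2\varepsilon_j(2/3)^{j-1-i}$. The block $B_{j-1}$ is empty with probability at least $1/2$, and in that case $v=j$. In both cases, therefore,
$$\int_{\mathcal E}\chi^2d\Lambda\le6\varepsilon_j(2/3)^{j-i}\int_{v=j}\chi^2d\Lambda.$$
By the Cauchy-Schwarz inequality, $\{u=i,v=j\}$ contributes at most
$$4\varepsilon_J(2/3)^{|j-i|/2}\,\|\phi\mathbf 1\{u=i\}\|\,\|\chi\mathbf 1\{v=j\}\|.$$
Summing over $i$ and $j$ proves (A10).

Choose $c\le1/C_0$, and put $\rho=\min\{1,a(\ell)\}$. By the Cauchy-Schwarz inequality again, (A10) holds with the factor $\rho$ under the full intensity, for functions that also depend on the grid and on $y$. Let $\mathcal H^-$ and $\mathcal H^+$ be these two closed subspaces. The product of their orthogonal projections has norm at most $\rho$.

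Let $F$ and $G$ be the conditional probabilities, given the Poisson process, of events in $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge\ell)$. The two events are conditionally independent. The functions $T_kF$ and $T_kG$ lie in the $k$-th tensor powers of $\mathcal H^-$ and $\mathcal H^+$, so their inner product is at most $\rho^k$ times the product of their norms. By (A1), $|Cov(F,G)|\le\rho$. Hence $\alpha(\ell)\le a(\ell)$.

**Failure of domination.** Let $n=2^j$. The interval $\{1,\dots,n\}$ meets at most two blocks of level $j$. The expected number of sets $C$ meeting it is therefore at most $2w_j$, which is $o(n)$ because $\sum\varepsilon_j=\infty$.

Choose integers $k$ with $w_j/k\to0$ and $k/n\to0$. Let $g_1,\dots,g_k$ be the centered indicators of $k$ equal cells of $[0,1]$. Each time is covered exactly once with probability $1/e$. Considering the cells that contain the values $y$ of the sets meeting $\{1,\dots,n\}$, we obtain
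$$\sum_{r=1}^kE|S_n(g_r)|\ge n/e-2nw_j/k.$$

For an absolutely regular sequence, split the times into residue classes modulo $M$. By Berbee's (1979) lemma, each class can be coupled with an independent sample so that each term is changed with probability at most $\beta^*(M)$. Hence
$$\sum_{r=1}^kE|S_n^*(g_r)|\le2n\beta^*(M)+(kMn)^{1/2}.$$
Since $M$ is arbitrary, this sum is $o(n)$, and no constant $C$ can serve. ∎

### A.5 Verification of Conditions 1-2 and Two Kernel Bounds

There are absolute constants $c,C>0$ such that every log-concave density $\phi$ with mean $0$ and variance $1$ satisfies
$$c\mathbf 1\{|z|\le c\}\le\phi(z)\le Ce^{-c|z|}$$
(Lovász and Vempala, 2007; Kim and Samworth, 2016).

The four asymmetric kernels in Section 3.1 are log-concave in $u$, and their means lie between $x\vee b$ and $x+b$. Their shape parameters $k$ are at least one. The squared coefficient of variation is a positive continuous function of $k$, with the following behavior as $k\to\infty$ (Hirukawa and Sakudo, 2013, Section A.2).

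| Kernel | Squared coefficient of variation | Order of $k$ |
|---|---|---|
| Gamma, Modified Gamma | $1/k$ | $1+x/b$ |
| Nakagami-$m$ | $\sim1/(2k)$ | $1+x/b$ |
| Weibull | $\sim\pi^2/(6k^2)$ | $(1+x/b)^{1/2}$ |

Each variance is therefore of exact order $b(x+b)$. Conditions 1-2 follow with $\kappa=1/2$ and $C_1$ large.

For general $\kappa$, Condition 1 implies that for each real $r$,
$$\int_0^\infty K(u;x,b)(x+b)^rdx\lesssim(u+b)^r.\tag{A11}$$
Indeed, put $y=1+x/b$ and $v=1+u/b$. The integral is at most
$$C_1b^r\int_1^\infty y^{r-\kappa}\exp\{-|v-y|/(C_1y^\kappa)\}\,dy.$$
The range $v/2\le y\le2v$ contributes $\lesssim b^rv^r$. Elsewhere $|v-y|/y^\kappa\ge(v\vee y)^{1-\kappa}/2$, which gives the same bound.

Next, Condition 1 shows that $\sigma_b(x)EK(X;x,b)\to0$ in two situations: as $x\to\infty$, uniformly in $b\le1$, and as $b\to0$ for fixed $x>0$. In either situation, Condition 2 eventually gives
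$$g_x(X)\ge\frac1{2C_1\sigma_b(x)}\quad\text{on }\mathcal E_x=\{|X-x|\le\sigma_b(x)/C_1\}.\tag{A12}$$

### A.6 Proof of Theorem 4

**Upper bound.** Let $\tau\in\mathcal T(f,a)$. For $T\ge1$ and $0<\delta<1-\kappa$, put
$$\rho(x)=(x+b)^{1-\delta}+T^{-2\delta}(x+b)^{1+\delta}.$$
Then $\int_0^\infty dx/\rho(x)\lesssim T^\delta$. By Condition 1 and (A11),
$$\int\rho(x)K^2(u;x,b)\,dx\lesssim h^{-1}\Gamma(u),\qquad\Gamma(u):=(1+u)^{1-\kappa-\delta}(1+u/T)^{2\delta}.$$
Apply (4) with $|g_x|\le K+EK$, and use the Cauchy-Schwarz inequality in $x$ with the weight $\rho$. Since $\int K\,dx\lesssim1$, $h\le1$ and $\Gamma\ge1$, we obtain
$$\frac1n\int N_{n,1}(g_x;\tau)\,dx\lesssim\left[\frac{T^\delta E\{\tau\Gamma(X)\mathbf 1_G\}}{nh}\right]^{1/2}+\Pr(G^c).\tag{A13}$$
The decreasing rearrangements of $\tau$ and $1+X$ are $\lesssim v^{-1/q}$ and $\lesssim v^{-1/\nu}$, respectively.

If $\zeta<1$, take $T=1$, let $G$ be the whole space, and choose $\delta$ with $\zeta+\delta/\nu<1$. By HL the expectation in (A13) is bounded, and so (A13) is $\lesssim(nh)^{-1/2}$.

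If $\zeta>1$, put $\epsilon=(nh)^{-1/(1+\zeta)}$, $T=\epsilon^{-1/\nu}$ and $G=\{\tau\le\epsilon^{-1/q},\,X\le T\}$. Choose $\delta$ with $\zeta-\delta/\nu>1$. Then $\Pr(G^c)\lesssim\epsilon$, and HL gives
$$E\{\tau\Gamma(X)\mathbf 1_G\}\lesssim\int_0^1(v\vee\epsilon)^{-\zeta+\delta/\nu}dv\lesssim\epsilon^{1-\zeta+\delta/\nu}.$$
Thus (A13) is $\lesssim\epsilon$. Theorem 2 gives the upper bound in both cases.

**Lower bound.** Let $T$ be large, and let $M\le n$ be a positive integer with $\Pr(X\ge T/2)\le M^{-q}$. Put $\tau=M$ on $\{X\ge T/2\}$ and $\tau=1$ elsewhere. Then $\tau\in\mathcal T(f,a)$.

For $x\in[T,2T]$ we have $\sigma_b(x)\asymp hT^\kappa$ and
$$\frac{n\Pr(\mathcal E_x)}M\asymp r:=\frac{nhT^{\kappa-1-\nu}}M.$$
If $r\gtrsim1$, then (2) and (A12) give $N_{n,1}(g_x;\tau)\gtrsim r^{1/2}M/(hT^\kappa)$. Integrating over $[T,2T]$ and applying Theorem 2,
$$\mathcal V_1\gtrsim\left(\frac{MT^{1-\kappa-\nu}}{nh}\right)^{1/2}.$$

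If $\zeta<1$, take $M=1$ and $T$ fixed. If $\zeta>1$, take $T=\epsilon^{-1/\nu}$ and $M=\lfloor c\epsilon^{-1/q}\rfloor\le nh$ with $c$ small. In the latter case $r\asymp1$, and the lower bound is of order $\epsilon$. ∎

### A.7 Proof of Theorem 5

By Theorem 2 and (3),
$$\mathcal V_p\asymp\sup_{\tau\in\mathcal T(f,a)}\left\{(nh)^{-p/2}I_1+(nh)^{1-p}I_2\right\},$$
where
$$I_1=\int\{hE(\tau_ng_x^2)\}^{p/2}dx,\qquad I_2=\int h^{p-1}E(\tau_n^{p-1}|g_x|^p)\,dx.$$

**Sufficiency.** The second inequality in the theorem implies $q>p-1$, so (A9) holds uniformly over $\mathcal T(f,a)$. Repeating the calculation of Section A.2, with $K\lesssim h^{-1}(x+b)^{-\kappa}$ and (A11), gives
$$I_1\lesssim E\{\tau^{p/2}f(X)^{p/2-1}X^{-\kappa p/2}\},\qquad I_2\lesssim E\{\tau^{p-1}X^{-\kappa(p-1)}\}.$$
We have $f(X)\lesssim(X\wedge1)^{-\theta}$, and the decreasing rearrangement of $1/(X\wedge1)$ is $\lesssim v^{-1/(1-\theta)}$. By HL, $I_1$ and $I_2$ are uniformly bounded if
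$$\frac p{2q}+\frac{\theta(p/2-1)+\kappa p/2}{1-\theta}<1\quad\text{and}\quad(p-1)\Big(\frac1q+\frac\kappa{1-\theta}\Big)<1.$$
These are the two stated conditions.

**Necessity.** Let $F$ be the distribution function of $X$, and take $\tau=\lfloor F(X)^{-1/q}\rfloor\in\mathcal T(f,a)$. Fix $x\in(0,1)$, and let $b\to0$ and $n\to\infty$. Eventually $\Pr(\mathcal E_x)\gtrsim hx^{\kappa-\theta}$, and $\tau_n\gtrsim x^{-(1-\theta)/q}$ on $\mathcal E_x$. By (A12), for $r\in\{2,p\}$,
$$\liminf h^{r-1}E(\tau_n^{r-1}|g_x|^r)\gtrsim x^{-\theta-(r-1)\lambda}.$$

If $p(\theta+\lambda)\ge2$, Fatou's lemma gives $I_1\to\infty$, and the benchmark order fails along every admissible sequence.

If $\theta+(p-1)\lambda\ge1$, it gives $I_2\to\infty$ whenever $b\to0$ and $n\to\infty$. Letting $nh\to\infty$ slowly enough that $(nh)^{1-p/2}I_2\to\infty$, we obtain $(nh)^{p/2}\mathcal V_p\to\infty$. ∎
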